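# Two-stage stochastic equilibrium problems with equilibrium constraints: limits to the estimation of Nash stationary points

Claude

*Autonomous unpublished manuscript*

This article shows that Nash-Clarke-stationary points of a two-stage stochastic equilibrium problem with equilibrium constraints (SEPEC) cannot in general be estimated from samples by any method. We construct a two-player SEPEC with linear-quadratic data, a strongly monotone second stage and a countably supported distribution which is known except for the bias of one coin. It has exactly one stationary point for each bias, yet no estimator, and no finitely iterated limit of estimators, is consistent for all biases. The same failure occurs for an SEPEC with $C^\infty$ data and a density. If the data are linear-quadratic, the strategy and scenario sets are compact and the distribution has a density, then a stationary point, when one exists, can be estimated at every subexponential rate, but in general not at an exponential rate.

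**Keywords:** stochastic equilibrium problems with equilibrium constraints; Nash stationary point; sample average approximation; lower bounds; Borel hierarchy

**AMS Subject Classifications:** 90C15; 90C33; 91A10; 03E15

## 1. Introduction

Zhang and Xu [19] formulated a general two-stage SEPEC and analysed its sample average approximation (SAA). Their main theorem concerns *Nash-C-stationary points*, at which every player satisfies a first-order condition involving the Clarke subdifferential of the expected cost in that player's own decision. It asserts that accumulation points of SAA stationary points are stationary for the true problem when the data are Lipschitz and the second stage is strongly monotone. Under further continuity and regularity conditions, it asserts an exponential rate. This raises the question of what can be achieved for nonsmooth expected costs, by SAA or by any other use of the sample.

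We first review the related work. Nash stationary points were introduced by Hu and Ralph [10], because equilibria of such games need not exist. Approximation of Nash equilibria is studied in [9,18]. Uniform laws of large numbers for subdifferentials were obtained by Shapiro and Xu [15], with an enlargement, and by Ruan [14], for a convex-composite class. Tian and Royset [16] showed that the uniform law fails for general Lipschitz integrands, and that SAA stationary points of a minimization problem may then be inconsistent. In [17] they proved that the law holds for semialgebraic, and more generally definable, integrands, which restores consistency for a single decision maker. Areces, Duchi and Sommers [1] found nearly stationary points of convex problems, where the uniform law may fail, by changing the estimator. The negative results on consistency in these papers concern SAA itself and arise from the failure of the uniform law.

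In this article, we show that games have an obstruction which persists when the uniform law holds and which applies to every estimator. Strategy and scenario sets are compact throughout.

(a) In one fixed linear-quadratic SEPEC with two players, a suitable distribution makes the stationary point unique and makes the first player's decision follow any prescribed Borel function, with values in $[0,1]$, of the bias of a coin, to any given accuracy. Existence of a stationary point is not a Borel property of the distribution (Theorem 3.1).

(b) For one such distribution, every estimator and every finitely iterated limit of estimators fails with probability at least $1/2$, in the upper limit, for uncountably many biases in each interval. Failure also occurs with $C^\infty$ data and a density, and with two scalar decisions (Theorem 4.1).

(c) Local Nash equilibria of Lipschitz SEPECs can be estimated at every subexponential rate when they exist. So can stationary points of linear-quadratic SEPECs with a density. In both cases an exponential rate is impossible in general (Theorems 4.2 and 4.3).

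Global Nash equilibria, when they exist, can be estimated at an exponential rate. Thus weakening the solution concept makes estimation harder. We also find that the first assertion of [19, Theorem 4.2] is false as stated, and we give a corrected form for linear-quadratic data.

Several ingredients are known. The link between consistency and Baire class goes back to Le Cam and Schwartz [13], Cover [4] and Dembo and Peres [5]. Our estimator in (c) adapts the search through a countable list of hypotheses used in [4,5]. It is also known that partial Clarke subdifferentials need not have a closed graph. The function $T$ of Section 2.2 is used for this purpose, up to a factor, in [7, Section A.5]. An obstruction to Borel methods for a different problem, convergence to local minimax points of smooth deterministic games, appears in [8]. To our knowledge, the realization in (a) and the resulting bounds for stationary points of stochastic games are new.

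Section 2 presents the model and Section 3 the problems behind the lower bounds. Section 4 treats estimation, and Section 5 concludes.

We write $s_+=\max(s,0)$, $B(x,\delta)$ for a closed Euclidean ball, $\mathcal N_C$ for the normal cone to a convex set $C$, and $d(x,C)$ for the distance to $C$, with $d(x,\emptyset)=\infty$. The set of irrational numbers in $[0,1]$ is $\mathbb I$. A Borel set has *finite class* if it belongs to $\boldsymbol\Sigma^0_n$ for some finite $n$. The sets of finite class form an algebra which contains all countable sets.

## 2. The model

Let $X_i\subset\mathbb R^{m_i}$, $i=1,\dots,M$, be nonempty, convex and compact, and let $X=X_1\times\dots\times X_M\subset\mathbb R^m$. Let $\xi$ have distribution $P$ on a compact set $\Xi\subset\mathbb R^d$. Given the rivals' decisions $x_{-i}$, player $i$ solves

$$
\min_{x_i\in X_i}\ \mathbb E_P[f_i(x,y(x,\xi),\xi)],\quad\text{where}\quad 0\in H(x,y(x,\xi),\xi)+\mathcal N_Q(y(x,\xi)). \tag{1}
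$$

We suppose that the second stage has a unique solution, and put

$$
v_i(x,\xi):=f_i(x,y(x,\xi),\xi),\qquad \vartheta_i(x;P):=\mathbb E_P[v_i(x,\xi)].
$$

**Assumption 2.1** *There are a bounded open convex set $U\supset X$ and a constant $L$ such that each $v_i$ is continuous on $U\times\Xi$, bounded by $L$, and $L$-Lipschitz in $x$.*

We call (1) *linear-quadratic* if $Q=\mathbb R^k_+$, $H$ is affine in $(x,y,\xi)$ with $\nabla_yH$ positive definite, and each $f_i$ is a polynomial of degree at most two. The solution $y(x,\xi)$ is then continuous and piecewise affine [3]. Hence Assumption 2.1 holds and each $v_i$ is semialgebraic. Moreover, there are finitely many nonconstant affine functions $\ell_j(x,\xi)$ such that each $v_i$ is a polynomial on every open cell of the hyperplane arrangement $\{\ell_j=0\}$.

### 2.1. *Solution concepts and estimators*

Let $\mathrm{NE}(P)$ be the set of Nash equilibria. Let $\mathrm{LNE}(P)$ be the set of local Nash equilibria, at which each $x_i$ is a local minimizer of $\vartheta_i(\cdot,x_{-i};P)$ on $X_i$. Following [19], let $X^*(P)$ be the set of Nash-C-stationary points, that is, of points $x\in X$ with

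$$
0\in\partial_{x_i}\vartheta_i(x;P)+\mathcal N_{X_i}(x_i),\qquad i=1,\dots,M. \tag{2}
$$

Here $\partial_{x_i}$ is the Clarke subdifferential [2] with $x_{-i}$ held fixed. We have $\mathrm{NE}(P)\subset \mathrm{LNE}(P)\subset X^*(P)$.

Let $\vartheta_i^\circ(x;w;P)$ be the corresponding Clarke derivative in direction $w$, and define the residual

$$
r(x;P):=\max_i\ \max_{u\in X_i}\,\big[-\vartheta_i^\circ(x;u-x_i;P)\big]\ \ge 0 .
$$

The minimax theorem, applied on $\partial_{x_i}\vartheta_i\times X_i$, shows that (2) is equivalent to $r(x;P)=0$.

An *estimator* is a universally measurable $X$-valued function of finitely many independent observations from $P$ and of an independent uniform random variable. It may depend on the data in (1) and on the family of distributions under consideration.

### 2.2. *Dependence on the rivals' decisions*

The set $X^*(P)$ need not be closed. The first lemma bounds how irregular it can be.

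**Lemma 2.1** *Let Assumption 2.1 hold and let $p\mapsto P_p$ be weakly continuous on $[0,1]$. Then $\{(p,x):x\in X^*(P_p)\}$ is a $G_\delta$ set. Consequently, $\{p:X^*(P_p)\ne\emptyset\}$ is analytic. If the stationary point exists and is unique for every $p$, it is a Borel function of $p$.*

*Proof* The function $\vartheta_i(x;P_p)$ is continuous in $(p,x)$. We have $r(x;P_p)=0$ if and only if the following holds for every $i$, every $u$ in a countable dense subset of $X_i$ and every $n\geq1$. There are $z$ and $\tau$, with $\|z-x_i\|<1/n$ and $0<\tau<1/n$, such that both arguments below lie in $U$ and

$$
\vartheta_i(z+\tau(u-x_i),x_{-i};P_p)-\vartheta_i(z,x_{-i};P_p)>-\tau/n .
$$

For fixed $(i,u,n)$, this is an open condition on $(p,x)$. Finally, projections of Borel sets are analytic, and a function with a Borel graph is Borel [11, Theorem 14.12]. ■

We shall attain this bound by means of the soft-thresholding function

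$$
T(h,\rho):=(h-\rho)_+-(-h-\rho)_+,\qquad h\in\mathbb R,\ \rho\ge0 .
$$

For fixed $\rho$, it is linear near $h=0$. Its slope there is $1$ if $\rho=0$ and $0$ if $\rho>0$.

**Lemma 2.2** *For a nonnegative random variable $\rho$, the function $h\mapsto\mathbb E[T(h,\rho)]$ is strictly differentiable at $0$, with derivative $\mathrm{Prob}(\rho=0)$.*

*Proof* Since $T(h,\rho)=\int_0^h\mathbf 1\{\rho\le|u|\}\,du$, the expectation equals $\int_0^h\mathrm{Prob}(\rho\le|u|)\,du$. The integrand is continuous at $u=0$. ■

## 3. Source problems

In each problem below, $Q=\mathbb R_+^k$ and $H=y-g(x,y,\xi)$. The entry $g_l$ involves only those followers' variables which precede $y_l$, so the solution is given recursively by $y_l=(g_l)_+$. The matrix $\nabla_yg$ is constant and has operator norm less than one, so $H$ is strongly monotone. All the problems satisfy Assumption 2.1 above and [19, Assumption 2.1].

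### 3.1. *A game with one random coefficient*

Player 1 chooses $a\in[0,2]$ and player 2 chooses $b\in[0,2]$. Let $\xi\in[0,1]$ have mean $p\in(0,1)$, and set

$$
g=\Big(\tfrac12-b,\ \ a-b-\tfrac{y_1}2,\ \ b-a-\tfrac{y_1}2,\ \ \tfrac32-b,\ \ a-b-\tfrac{y_4}2,\ \ b-a-\tfrac{y_4}2\Big),
$$

$$
f_1=\tfrac12a^2-\xi a+y_2-y_3-2y_5+2y_6,\qquad f_2=(b-a)^2 .
$$

**Proposition 3.1** *For this game, $\mathrm{LNE}(P)=X^*(P)=\{x^*(p)\}$, where $x^*(p)=(p,p)$ if $p<1/2$ and $x^*(p)=(1+p,1+p)$ if $p\ge1/2$.*

*Proof* Player 2 is stationary exactly when $b=a$, and is then optimal. Moreover,

$$
\vartheta_1=\tfrac12a^2-pa+T\big(a-b,\tfrac12(\tfrac12-b)_+\big)-2T\big(a-b,\tfrac12(\tfrac32-b)_+\big).
$$

For fixed $b=s$, this is a strictly convex quadratic function of $a$ near $a=s$. Its derivative at $a=s$ is

$$
s-p+\mathbf 1\{s\ge\tfrac12\}-2\cdot\mathbf 1\{s\ge\tfrac32\}.
$$

This is negative at $s=0$ and positive at $s=2$, so neither endpoint is stationary. Its only zero is the stated one. ■

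**Remark 3.1** Let $\xi$ be a fair coin or be uniform on $[0,1]$. With probability one (w.p.1), the sample mean tends to $1/2$ and is smaller than $1/2$ infinitely often. Hence $(1/2,1/2)$ is an accumulation point of SAA stationary points, while the only true stationary point is $(3/2,3/2)$. Conditions (a)–(c) of [19, Theorem 4.1] hold, so the first assertion of [19, Theorem 4.2] fails. Its proof uses a perturbation lemma which requires outer semicontinuity in all of $x$. The second assertion of that theorem is not contradicted, since it assumes that the expected Clarke derivative is continuous.

### 3.2. *A game with a random rectangle*

Player 1 chooses $a\in[0,1]$ and player 2 chooses $(b,t)\in[0,1]^2$. The random vector is $\xi=(\eta,\alpha,\beta,\alpha',\beta')\in[0,1]^5$. We identify its last four entries with the rectangle $R=[\alpha,\beta]\times[\alpha',\beta']$. With $\rho=(y_1+y_2+y_3+y_4)/4$, set

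$$
\begin{aligned}
g&=(\alpha-b,\ \ b-\beta,\ \ \alpha'-t,\ \ t-\beta',\ \ a-b-\rho,\ \ b-a-\rho,\ \ a-2b,\ \ -a),\\
f_1&=y_5-y_6-2y_7+2y_8,\qquad f_2=(b-a)^2+(t-\eta)^2 .
\end{aligned} \tag{3}
$$

This SEPEC is linear-quadratic. At the second-stage solution, $\rho$ does not depend on $a$, and it vanishes exactly when $(b,t)\in R$.

**Lemma 3.1** *For any distribution $P$ with $\mathbb E_P[\eta]=p$, the game (3) has*

$$
X^*(P)=\{(s,s,p):\ 0<s\le1,\ \ P((s,p)\in R)=0\}.
$$

*Proof* Player 2 is stationary exactly when $b=a$ and $t=p$. For $b\geq0$, we have $v_1=T(a-b,\rho)-2T(a-b,b)$. By Lemma 2.2, the subdifferential $\partial_a\vartheta_1$ at $(s,s,p)$ consists of the single number

$$
P((s,p)\in R)-2\cdot\mathbf 1\{s=0\}.
$$

At $s=0$ this is negative, so (2) fails. For $0<s\le1$ it is nonnegative, so (2) holds exactly when it is zero. ■

Given a distribution $\nu$ of rectangles, let $P_p$ be the distribution under which $R$ has law $\nu$ and $\eta$ is an independent Bernoulli variable with mean $p\in[0,1]$.

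**Theorem 3.1** *Consider the game (3).*

(i) *For every Borel function $\varphi:[0,1]\to[0,1]$ and every $\epsilon>0$, there is a countably supported $\nu$ such that, for every $p\in[0,1]$,*

$$
X^*(P_p)=\{(s(p),s(p),p)\}\quad\text{with}\quad|s(p)-\varphi(p)|\le\epsilon .
$$

(ii) *For every analytic set $A\subset[0,1]$, there is a countably supported $\nu$ such that $X^*(P_p)\neq\emptyset$ exactly when $p\in A$. In particular, the distributions for which (3) has a Nash-C-stationary point do not form a Borel set in the weak topology.*

*Proof* Let $G$ be any relatively closed subset of $\mathbb I\times[0,1]$, and let $\overline G$ be its closure in $[0,1]^2$. Then

$$
[0,1]^2\setminus G=\big([0,1]^2\setminus\overline G\big)\ \cup\ \big(([0,1]\setminus\mathbb I)\times[0,1]\big). \tag{4}
$$

The first set on the right is relatively open, and the second is a countable union of segments. Their union is therefore the union of a sequence of closed, possibly degenerate, rectangles $R_1,R_2,\dots$ in $[0,1]^2$. Let $\nu$ select $R_j$ with probability $2^{-j}$. By Lemma 3.1,

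$$
X^*(P_p)=\{(s,s,p):(s,p)\in G\}\qquad\text{for every }p. \tag{5}
$$

It remains to choose $G$.

Part (i). Take an integer $n>1/\epsilon$. Partition $[0,1]$ into Borel sets $A_1,\dots,A_n$ with $\varphi(A_l)\subset[(l-1)/n,l/n]$. Put $\mathbb I_l=\mathbb I\cap((l-1)/n,l/n)$. These sets are disjoint and closed in $\mathbb I$, and each is homeomorphic to the Baire space $\mathbb N^{\mathbb N}$.

By the Lusin–Souslin theorem [11, Theorem 13.7], every Borel subset of a Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection. Hence there are closed subsets $F_l$ of $\mathbb I_l$ and continuous bijections $\phi_l:F_l\to A_l$. The set

$$
G=\bigcup_{l=1}^n\{(s,\phi_l(s)):s\in F_l\}
$$

is closed in $\mathbb I\times[0,1]$. For $p\in A_l$, the only $s$ with $(s,p)\in G$ is $\phi_l^{-1}(p)\in\mathbb I_l$. It lies within $1/n$ of $\varphi(p)$.

Part (ii). If $A$ is empty, take $G=\emptyset$. Otherwise $A$ is the image of $\mathbb I$ under a continuous map, and we take its graph for $G$. The last assertion follows because $p\mapsto P_p$ is weakly continuous and some analytic sets are not Borel [11, Theorem 14.2]. ■

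By Lemma 2.1, no SEPEC satisfying Assumption 2.1 can go beyond Borel functions in (i) or analytic sets in (ii).

### 3.3. *Two variants*

Keep $G$ and the rectangles $R_j=[\alpha_j,\beta_j]\times[\alpha_j',\beta_j']$ from the last proof.

*Smooth data with a density.* Let $\xi=(\eta,\zeta)\in[0,1]^2$ have independent components. Let $\zeta$ be uniform and let $\eta$ have the density

$$
\psi_p(\eta)=1+(6p-3)(2\eta-1),\qquad p\in[\tfrac13,\tfrac23], \tag{6}
$$

whose mean is $p$. Choose $C^\infty$ functions $\chi_j\geq0$, positive exactly on $(2^{-j},2^{1-j})$, whose derivatives of orders $0,\dots,j$ are bounded by $2^{-j}$. Replace the first four entries of $g$ in (3) by

$$
\sum_{j\ge1}\chi_j(\zeta)\,(\alpha_j-b,\ \ b-\beta_j,\ \ \alpha_j'-t,\ \ t-\beta_j').
$$

The new mapping $H$ is $C^\infty$ and is affine in $(x,y)$. When $\zeta\in(2^{-j},2^{1-j})$, which has probability $2^{-j}$, we have $\rho=0$ exactly when $(b,t)\in R_j$. The proof of Lemma 3.1 therefore gives (5) again.

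*Two scalar decisions.* Delete $t,\eta,\alpha',\beta',y_3$ and $y_4$ from (3), so that $f_2=(b-a)^2$. The proof of Lemma 3.1 gives

$$
X^*(P)=\{(s,s):0<s\le1,\ P(\alpha\le s\le\beta)=0\}.
$$

The set (4) can also be written as $\bigcup_{j\geq1}[\alpha_j,\beta_j]\times V_j$, with a new choice of endpoints and with each $V_j$ relatively open in $[0,1]$. Let $P_p$ select $(\alpha_j,\beta_j)$ with probability $2^{-j}\min\{1,d(p,[0,1]\setminus V_j)\}$, and put the remaining mass at $(0,0)$. The $j$th weight is positive exactly when $p\in V_j$. Hence $X^*(P_p)=\{(s,s):(s,p)\in G\}$.

In Section 3.2 and in both variants, $p\mapsto P_p$ is continuous in total variation.

**Remark 3.2** At every point where player 2 is stationary, player 1's expected cost is strictly differentiable in $a$. Its derivative is the expectation of the scenario derivatives. The stationary sets above are therefore unchanged if (2) is written with the Fréchet or the Mordukhovich subdifferential. They are also unchanged under the weak condition of [18], which uses $\mathbb E[\partial_{x_i}v_i]$.

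## 4. Sample average approximation and other estimators

Let $\hat P_N$ be the empirical distribution of $N$ independent observations. The SAA problem is (1) with $\hat P_N$ in place of $P$. We begin with the uniform laws. The second part of the following lemma is a tail-bound version of the argument of Tian and Royset [17].

**Lemma 4.1** *Under Assumption 2.1, there is a constant $C$ such that, for all $P$, $N$ and $\delta>0$,*

$$
\mathrm{Prob}(\Delta_N>\delta)\le CN^Ce^{-N\delta^2/C}, \tag{7}
$$

*where $\Delta_N=\max_i\sup_X|\vartheta_i(\cdot;\hat P_N)-\vartheta_i(\cdot;P)|$. For a linear-quadratic SEPEC, (7) also holds with*

$$
\Delta_N=\max_i\sup_{x\in X}\mathbb H\big(\partial_{x_i}\vartheta_i(x;\hat P_N),\partial_{x_i}\vartheta_i(x;P)\big),
$$

*where $\mathbb H$ is the Hausdorff distance, and with $\Delta_N=\sup_X|r(\cdot;\hat P_N)-r(\cdot;P)|$.*

*Proof* For the first assertion, apply Hoeffding's inequality on a $1/N$-net of $X$. The discretization error is at most $2L/N$, and (7) is trivial for $\delta\le4L/N$ once $C$ is large.

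In the linear-quadratic case, consider the quotients

$$
\frac{v_i(x,\xi)-v_i(x',\xi)}{\|x-x'\|},\qquad x\ne x'\text{ in }U,
$$

which are bounded by $L$. Their superlevel sets in $\xi$ are the traces on $\Xi$ of the fibres of one semialgebraic set. They therefore form a class of finite Vapnik–Chervonenkis dimension $V$ [12]. By [6, Theorem 12.5], the supremum of $|\hat P_N-P|$ over this class exceeds $\delta$ with probability at most $8(N+1)^Ve^{-N\delta^2/32}$. For measurability, it is enough to use rational points and levels.

Integrating over levels in $[-L,L]$ gives (7) for the Lipschitz modulus of $\vartheta_i(\cdot;\hat P_N)-\vartheta_i(\cdot;P)$ on $U$. This modulus bounds the difference of the Clarke derivatives in unit directions, and both remaining assertions follow. ■

Part (i) of the next proposition is a standard consequence of uniform convergence; compare [9,18]. Part (ii) is a corrected form of [19, Theorem 4.2] for linear-quadratic data.

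**Proposition 4.1** *Let $\epsilon>0$. Each of the following events has probability at most $c_1e^{-c_2N}$, with positive constants depending on $\epsilon$, $P$ and the game.*

(i) *Under Assumption 2.1 and with $\mathrm{NE}(P)\ne\emptyset$, the event $d(x^N,\mathrm{NE}(P))\ge\epsilon$, where $x^N$ is a measurable minimizer over $X$ of $\gamma(\cdot;\hat P_N)$ and*

$$
\gamma(x;P):=\max_i\Big[\vartheta_i(x;P)-\min_{u\in X_i}\vartheta_i(u,x_{-i};P)\Big].
$$

(ii) *For a linear-quadratic SEPEC, the event that some point of $X^*(\hat P_N)$ is at distance at least $\epsilon$ from the zero set of the lower semicontinuous envelope of $r(\cdot;P)$ on $X$.*

*Proof* In (i), $\gamma(\cdot;P)$ is continuous and its zero set is $\mathrm{NE}(P)$. Moreover, $\gamma(x^N;P)\le4\Delta_N$, with the first choice of $\Delta_N$ in Lemma 4.1. In (ii), every $x\in X^*(\hat P_N)$ satisfies $r(x;P)\le\Delta_N$, with the last choice.

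A nonnegative lower semicontinuous function on $X$ has a positive lower bound on the points at distance at least $\epsilon$ from its zero set. Both claims now follow from (7). ■

When $M=1$, the set $\mathrm{NE}(P)$ consists of the global minimizers and is nonempty. A stationary point can then always be estimated at an exponential rate. We now show that nothing of this kind is true for $M=2$.

### 4.1. *Nash stationary points*

Numerical schemes often involve several limits, for example in the sample size, a smoothing parameter and a regularization parameter. We therefore allow estimators $\hat x^{\mathbf n}$ indexed by $\mathbf n=(n_1,\dots,n_q)\in\mathbb N^q$. Each may use any finite number of observations, depending on $\mathbf n$. A single sequence of estimators is the case $q=1$.

**Theorem 4.1** *There is a countably supported $\nu$ for which the game (3) has exactly one Nash-C-stationary point $x^*(p)$ under each $P_p$, $p\in[0,1]$, and the following statements hold.*

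(i) *For every $q\geq1$ and every family of estimators $(\hat x^{\mathbf n})_{\mathbf n\in\mathbb N^q}$, which may depend on $\nu$, every nondegenerate interval of parameters contains uncountably many $p$ with*

$$
\limsup_{n_1\to\infty}\cdots\limsup_{n_q\to\infty}\ \mathrm{Prob}_p\Big(\|\hat x^{\mathbf n}-x^*(p)\|\ge\tfrac14\Big)\ \ge\ \tfrac12 . \tag{8}
$$

(ii) *For Lebesgue almost every $p$, w.p.1, the SAA problem has for every $N$ a Nash-C-stationary point at distance at least $1/2$ from $x^*(p)$.*

*Uniqueness and statement (i) also hold for the two corresponding variants of Section 3.3, on their parameter ranges.*

*Proof* Choose pairwise disjoint Cantor sets $D_1,D_2,\dots$ of measure zero, one inside each subinterval of $[0,1]$ with distinct rational endpoints. This can be done inductively, because a finite union of Cantor sets is closed and nowhere dense.

The Borel hierarchy of an uncountable Polish space does not collapse [11, Theorem 22.4]. Hence each $D_l$ contains a Borel set $B_l$ which is not of finite class. Put

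$$
A=([0,1]\setminus\mathbb I)\cup\bigcup_lB_l .
$$

This is a Borel set of measure zero. For a nondegenerate interval $J\subset[0,1]$, the set $A\cap J$ is not of finite class. Indeed, $J$ contains some $D_l$, and $A\cap D_l$ differs from $B_l$ by a countable set.

Apply Theorem 3.1(i) with $\varphi=\mathbf 1_A$ and $\epsilon=1/4$. The first coordinate of the unique stationary point satisfies

$$
s(p)\ge\tfrac34\quad(p\in A),\qquad s(p)\le\tfrac14\quad(p\notin A). \tag{9}
$$

Part (i). Let $\pi_{\mathbf n}(p)$ be the probability under $P_p$ that the first coordinate of $\hat x^{\mathbf n}$ is at most $1/2$. The estimator uses finitely many observations and $P_p$ is continuous in total variation, so $\pi_{\mathbf n}$ is continuous.

Let $\bar\pi$ be the iterated upper limit of $\pi_{\mathbf n}$, taken in the order of (8). Each upper limit raises the Baire class by at most two. Therefore $A'=\{p:\bar\pi(p)<1/2\}$ is a set of finite class.

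Suppose that (8) fails at $p$. If $p\in A$, then by (9) the probability in (8) is at least $\pi_{\mathbf n}(p)$, so $p\in A'$. If $p\notin A$, that probability is at least $1-\pi_{\mathbf n}(p)$. The iterated lower limit of $\pi_{\mathbf n}(p)$ then exceeds $1/2$, so $p\notin A'$.

Thus (8) holds at every point of the symmetric difference of $A$ and $A'$. If that difference were countable in an interval $J$, then $A\cap J$ would be of finite class, a contradiction. The argument uses only (9) and continuity in total variation, so it covers both variants.

Part (ii). Let $\hat p$ be the sample mean of $\eta$. W.p.1, every sampled rectangle is one of the $R_j$, and none of these contains $(s(\hat p),\hat p)$. Lemma 3.1, applied to $\hat P_N$, shows that $x^*(\hat p)$ is an SAA stationary point. Since $\hat p$ is rational, $s(\hat p)\ge3/4$. On the other hand, $s(p)\le1/4$ for every $p$ outside the null set $A$. ■

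By Lemma 4.1, the subdifferentials in the game (3) converge uniformly at an exponential rate. Improving the uniform law therefore cannot remove the obstruction.

**Remark 4.1** There is an explicit example with no consistent sequence of estimators. Enumerate the rationals of $[0,1]$ as $p_1,p_2,\dots$, take irrationals $3/4<s_j\uparrow1$, and use in (5)

$$
G=\{(p/4,p):p\in\mathbb I\}\cup\{(s_j,p_j):j\ge1\}.
$$

Locating the stationary point then decides whether $p$ is rational, which is Cover's problem [4]. Consistency for all $p$ would make the Dirichlet function a pointwise limit of continuous functions, contrary to Baire's theorem.

**Remark 4.2** In Theorem 4.1(i), ‘uncountably many’ cannot be replaced by ‘a set of positive measure’. Under a uniform prior on $p$, the posterior mean of $x^*(p)$ is a bounded martingale. Since the infinite sample determines $p$, this martingale converges to $x^*(p)$ w.p.1 for almost every $p$.

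### 4.2. *Attainable rates*

The impossible cases above involve either atoms or nonaffine dependence on $\xi$. We now show that estimation is possible for linear-quadratic data with a density.

Call $\ell_j$ *fixed* if it does not depend on $\xi$, and *random* otherwise. A *face* is the set of points of $X$ at which the fixed $\ell_j$ have a prescribed sign vector, zero signs being allowed. The faces do not depend on $P$.

**Lemma 4.2** *For a linear-quadratic SEPEC and a distribution $P$ with a density, the restriction of $r(\cdot;P)$ to each face is continuous.*

*Proof* Fix $x$ in a face. Take $\delta$ so small that $B(x,2\delta)\subset U$ and that the fixed $\ell_j$ with $\ell_j(x)\neq0$ have no zero in this ball. Let $\omega(\delta)$ be the probability that some random $\ell_j(\cdot,\xi)$ has a zero in the ball. As $\delta\downarrow0$, these events decrease to a finite union of hyperplanes in $\xi$. Hence $\omega(\delta)\to0$.

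Let $x'=x+h$ lie in the same face, with $\|h\|\le\delta$. Every fixed $\ell_j$ which vanishes at $x$ also vanishes at $x'$, and so is invariant under translation by $h$. Therefore, for $\xi$ outside the exceptional event and almost every $z\in B(x,\delta)$, the points $(z,\xi)$ and $(z+h,\xi)$ lie in the same open cell.

Let $\Lambda$ bound the Hessians of the finitely many polynomial pieces. For such $\xi$, the function $z\mapsto v_i(z+h,\xi)-v_i(z,\xi)$ is $\Lambda\delta$-Lipschitz on $B(x,\delta)$. For the remaining $\xi$, it is $2L$-Lipschitz. Taking expectations and then Clarke derivatives at $x$, we get

$$
|\vartheta_i^\circ(x';w;P)-\vartheta_i^\circ(x;w;P)|\le(\Lambda\delta+2L\omega(\delta))\|w\| .
$$

Clarke derivatives are $L$-Lipschitz in $w$. Hence

$$
|r(x';P)-r(x;P)|\le(\Lambda\delta+2L\omega(\delta))\operatorname{diam}X+L\delta,
$$

which tends to zero with $\delta$. ■

**Theorem 4.2** *Let $\kappa_N\geq0$ satisfy $\kappa_N=o(N)$. Consider either of the following cases:*

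(a) *Assumption 2.1 holds, $P$ is arbitrary and $S(P)=\mathrm{LNE}(P)$;*

(b) *the SEPEC is linear-quadratic, $P$ has a density and $S(P)=X^*(P)$.*

*There are estimators $x^N$, based on $N$ observations and not depending on $P$, such that, whenever $S(P)\neq\emptyset$ and $\epsilon>0$,*

$$
\mathrm{Prob}\big(d(x^N,S(P))\ge\epsilon\big)\le e^{-\kappa_N}
$$

*for all $N$ beyond a threshold depending on $P$ and $\epsilon$.*

*Proof* We first represent the solution set as

$$
S(P)=\bigcup_{j\ge1}\{x\in K_j:\gamma_j(x;P)=0\}, \tag{10}
$$

where the sets $K_j\subset X$ are compact and independent of $P$, and $\gamma_j(\cdot;P)$ is continuous and nonnegative on $K_j$.

In case (a), let $K_j=X$. Define $\gamma_j$ as $\gamma$ in Proposition 4.1, with $u$ restricted to $X_i\cap B(x_i,1/j)$. If $u$ is feasible for $x$, then the projection of $u+x_i'-x_i$ onto $X_i$ is feasible for $x'$ and lies within $\|x_i'-x_i\|$ of $u$. Hence $\gamma_j$ is Lipschitz.

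In case (b), each face is a countable union of compact sets. Enumerate all these sets as $K_1,K_2,\dots$, put $\gamma_j=r$, and apply Lemma 4.2.

In both cases, Lemma 4.1 gives a bound of the form (7) for

$$
\Delta_N'=\sup_j\sup_{K_j}|\gamma_j(\cdot;\hat P_N)-\gamma_j(\cdot;P)| .
$$

Set $\delta_N=((\kappa_N+\log(N+1))/N)^{1/4}$. Then $\delta_N\to0$ and $N\delta_N^2/(\kappa_N+\log(N+1))\to\infty$. Consequently, $\mathrm{Prob}(\Delta'_N>\delta_N)\le e^{-\kappa_N}$ for large $N$.

Let $j_N$ be the least $j$ for which some $x\in K_j$ satisfies $\gamma_j(x;\hat P_N)\le\delta_N$, and let $x^N$ be such a point. If there is no such $j$, use a fixed point of $X$. Each $\gamma_j(x;\hat P_N)$ is Borel in $x$ and the sample. The Jankov–von Neumann theorem [11, Theorem 18.1] therefore allows a universally measurable choice.

Let $j^*$ be the first index with a nonempty zero set in (10), and call that set $Z$. Each of the finitely many functions $\gamma_j(\cdot;P)$ with $j<j^*$ has a positive lower bound on $K_j$. Thus, for large $N$, the event $\Delta'_N\le\delta_N$ implies that $j_N=j^*$ and $\gamma_{j^*}(x^N;P)\le2\delta_N$.

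Finally, $\gamma_{j^*}(\cdot;P)$ has a positive lower bound on $\{x\in K_{j^*}:d(x,Z)\ge\epsilon\}$. Hence $d(x^N,Z)<\epsilon$ on that event for large $N$. ■

With $\kappa_N=2\log N$, the proof and the Borel–Cantelli lemma show that, w.p.1, every accumulation point of $x^N$ belongs to the compact set $Z\subset S(P)$. The next theorem shows that the condition $\kappa_N=o(N)$ is sharp in both cases.

**Theorem 4.3** *Consider the linear-quadratic game of Section 3.1, where $\xi$ has the density $\psi_p$ in (6). Let $x^N$ be any estimators, based on $N$ observations, which converge in probability to $x^*(p)$ for every $p\in(1/3,1/2)$. Then*

$$
\lim_{N\to\infty}\frac1N\log\mathrm{Prob}_{1/2}\Big(\|x^N-x^*(\tfrac12)\|\ge\tfrac12\Big)=0 .
$$

*Proof* Let $E_N$ be the event in the display, and fix $p\in(1/3,1/2)$. By Proposition 3.1, $\|x^*(p)-x^*(1/2)\|>1$, so $\mathrm{Prob}_p(E_N)\to1$. Since $\psi_{1/2}=1$, the Cauchy–Schwarz inequality gives

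$$
\mathrm{Prob}_p(E_N)^2\le\mathrm{Prob}_{1/2}(E_N)\Big(\int_0^1\psi_p^2\Big)^N=\mathrm{Prob}_{1/2}(E_N)\big(1+3(2p-1)^2\big)^N .
$$

The lower limit of $N^{-1}\log\mathrm{Prob}_{1/2}(E_N)$ is therefore at least $-3(2p-1)^2$. Letting $p\uparrow1/2$ completes the proof. ■

## 5. Concluding remarks

For a single decision maker, a uniform law for subdifferentials yields consistency of stationary points. For two players it does not, and no change of estimator repairs this in general. Under Assumption 2.1, Nash equilibria can be estimated exponentially fast and local Nash equilibria at every subexponential rate, when they exist. A unique Nash-C-stationary point may be out of reach of every finitely iterated limit of estimators.

The lower bounds are worst-case results, and our examples are degenerate: strict complementarity fails in the second stage with positive probability along $a=b$. They concern stationarity defined through the players' value functions, as in [18,19]. Conditions written with second-stage multipliers can be weaker and are not covered. The estimator of Theorem 4.2 also makes no claim to computational efficiency.

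For distributions with a density, estimation is possible with linear-quadratic data and can be impossible with $C^\infty$ data. We do not know whether it is always possible with real-analytic data and a density.
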